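# A Short Proof of the Adaptive Rate for the Mode of a Multivariate Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Klemelä's theorem on adaptive estimation of the mode of a multivariate density, with one necessary correction. The densities are continuous, compactly supported and strongly concave on their support, and their smoothness $s>2$ at the mode is unknown. The proof needs only Bernstein's inequality and elementary analysis. For a bounded range of $s$ we obtain the published rate. When the upper end $s_n$ of the range grows like a power of $\log n$, as in the published statement, that rate cannot be attained uniformly: a factor $s_n^{1+d/2}$ is missing at the endpoint. The same proof gives the adaptive rate on the whole growing range, and at each fixed $s$ this rate has the published order. The lower bounds assume that the constants defining the classes leave room to perturb an Epanechnikov density.

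**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Adaptive estimation, Constrained risk inequality, Lepski method, Mode.

## 1 Introduction

Since Parzen (1962), the standard way to locate the mode of a density has been to maximize a kernel estimator. For known smoothness $s$ the best rate is $n^{-(s-1)/(2s+d)}$, see Hasminskii (1979) and Tsybakov (1990). Unknown smoothness costs a logarithmic factor. Lepski (1992) showed this for univariate white noise, and Klemelä (2005) treated multivariate densities with $s\in[s_*,s_n]$, where $s_n\to\infty$. Arias-Castro, Qiao and Zheng (2021) adapt instead to the sharpness of the peak, which costs no logarithm. We know of no proof of Klemelä's theorem other than the original.

That proof has eleven lemmas. It uses a maximal inequality under bracketing entropy, the inequalities of Rosenthal and Bernstein, Lyapunov's central limit theorem, a lower bound theorem of Tsybakov (1998), and a minimax lower bound taken over from earlier work. Our proof has three lemmas, and of these tools it keeps only Bernstein's inequality.

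For the upper bound, one tail inequality provides an event on which the selection rule is analysed deterministically, including the endpoint $s_n$, where no logarithm is allowed. For the lower bound, one odd multiplicative perturbation and the Cauchy–Schwarz inequality give both the minimax bound and the cost of adaptation.

The lower bound also shows that the published statement is false in one respect: its risk bound cannot be uniform in $s$ as $s_n\to\infty$. We therefore prove the theorem with the dependence on $s$ corrected. We keep the full range of smoothness, all dimensions and all powers $p\ge1$ of the loss. Remarks 1 and 2 give the exact comparison.

The selection rule is due to Lepski (1990, 1992). Its use for the multivariate mode, the reduction to the gradient at the true mode, and the Epanechnikov base density follow Klemelä (2005). The chi-square argument is that of Brown and Low (1996), in the Cauchy–Schwarz form of Duchi and Ruan (2021). Multiplicative perturbations are standard, and appear for the mode in Bhattacharjee and Auddy (2026). Our kernels are flat-top kernels, see Politis and Romano (1999). We control their moments by the repeated convolutions used for Ehrenpreis cutoff functions, see Hörmander (1983, Chapter 1).

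The gradient and the Hessian of $f$ are written $Df$ and $D^2f$, and partial derivatives are written $D_if$ or $D^\alpha f$, with $\alpha$ a multi-index. The Euclidean and maximum norms on $\mathbf R^d$ are $\|\cdot\|$ and $\|\cdot\|_{max}$.

Section 2 states the results and Section 3 proves them.

## 2 Results

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbf R^d$, $d\ge1$, and let $x_f$ be the mode of $f$. Let $\mathcal F_s$ consist of the densities which satisfy Assumption 1 below and

$$
\rho_s(f)=\sup_{x\ne0}\|x\|^{-s}\Big|f(x_f+x)-\sum_{|\alpha|<s}\frac{x^\alpha}{\alpha!}D^\alpha f(x_f)\Big|\le L^*.
$$

**Assumption 1** *The density $f$ is continuous, and*

1. *it has a unique maximizer $x_f$, with $f(x_f)\le f^*$;*
2. *its support $U$ is convex, with diameter at most $\gamma^*$;*
3. *in the interior of $U$, $D^2f$ is invertible and the entries of its inverse are bounded by $C^*$;*
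4. *in the interior of $U$, the entries of $D^2f$ have modulus of continuity at most $\Delta$, where $\Delta(\delta)\to0$ as $\delta\to0$;*
5. *in the interior of $U$, the entries of $D^2f$ are bounded by $f^{**}$.*

These are Klemelä's classes. We have made explicit that the Hessian conditions concern the interior of $U$, as they must for the densities in his lower bound. If $D^2f$ were continuous across the boundary, it would vanish there and the classes would be empty.

Fix $p\ge1$ and $s_*>2$, and let

$$
s_n=\kappa(\log n)^a,\qquad \kappa>0,\ a\ge0.
$$

Klemelä takes $a>0$. We also include the bounded range $a=0$, $\kappa>s_*$. The normalized risk of an estimator $x_n$ is

$$
\mathcal R_{n,s}(x_n,\psi)=\sup_{f\in\mathcal F_s}E_f\big(\psi^{-p}\|x_n-x_f\|^p\big).
$$

Optimality is understood in the sense of Tsybakov (1998). The dependence of rates on $n$ is suppressed.

**Definition 1** *Call a positive rate $\Lambda_s$ attainable if some estimator $x_n$ satisfies*

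$$
\limsup_{n\to\infty}\ \sup_{s\in[s_*,s_n]}\mathcal R_{n,s}(x_n,\Lambda_s)<\infty .
$$

*A rate $\Psi_s$ is the adaptive rate of convergence if*

1. *it is attainable;*
2. *whenever $\Lambda_s$ is attainable and $\Lambda_{s'}/\Psi_{s'}\to0$ for some index $s'$, there is an index $s''$ with $(\Lambda_{s'}/\Psi_{s'})(\Lambda_{s''}/\Psi_{s''})\to\infty$.*

As in the original proof, an index is either a fixed number in the range or the endpoint $s_n$.

A lower bound needs classes that are not too small. For example, $\Delta\equiv0$ leaves only a parametric family. Klemelä tacitly assumes that an Epanechnikov density and its perturbations belong to the classes. We make this precise as follows, and use it only for lower bounds.

**Assumption 2** *For some $R>0$, the density $f_0(x)=c_0(R^2-\|x\|^2)_+$ belongs to every class in the scale, and still does so when $L^*,f^*,C^*,f^{**}$ are replaced by certain smaller constants. Moreover, $\Delta(\delta)\ge c\min(\delta,1)^\beta$ for some $c>0$, where $\beta=\min(s_*-2,1)$.*

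For $R=1$ we have $\rho_s(f_0)\le c_0$ for all $s>2$. So the requirement on $f_0$ holds whenever $\gamma^*\ge2$ and the other four constants are large enough.

Put $r(s)=(s-1)/(2s+d)$ and

$$
\tilde n(s)=\begin{cases}n/\log n,& s<s_n,\\ n,& s=s_n,\end{cases}
\qquad
\psi_s=\tilde n(s)^{-r(s)},
\qquad
\Psi_s=\sup_{s\le u\le s_n}u^{1+d/2}\psi_u .
$$

Here $\psi_s$ is the published rate.

**Theorem 1** *Under Assumption 2, $\Psi_s$ is the adaptive rate of convergence on the scale $\{\mathcal F_s,\ s\in[s_*,s_n]\}$. Furthermore, for some $c>0$ and all large $n$,*

$$
\inf_{x_n}\mathcal R_{n,s_n}(x_n,\psi_{s_n})\ge c\,s_n^{p(1+d/2)}. \tag{1}
$$

**Remark 1.** For every fixed $\bar s$ and all large $n$,

$$
\psi_s\le\Psi_s\le(\bar s+1)^{1+d/2}\psi_s,\qquad s_*\le s\le\min(\bar s,s_n). \tag{2}
$$

Indeed, $\psi_u$ decreases in $u$, and for $u>\bar s+1$ the ratio $\psi_u/\psi_s$ is at most a negative power of $n$, which outweighs $s_n^{1+d/2}$.

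Thus for $a=0$ the published rate $\psi_s$ is the adaptive rate. For $a>0$ it satisfies part 2 of Definition 1, and a single estimator attains it uniformly on every bounded interval. By (1), it fails part 1.

We now define the estimator. Take a grid $S\subset[s_*,s_n]$ with at most $n$ points, containing both endpoints, with gaps at most $1/\log n$. Let $w(u)=2\sqrt d\,u$. When $a=0$ we also allow $w\equiv1$. Define

$$
h(s)=\min_{s\le u\le s_n}\frac{\tilde n(s)^{-1/(2u+d)}}{w(u)},
\qquad
v(s)=\big(\tilde n(s)h(s)^{d+2}\big)^{-1/2}=\sup_{s\le u\le s_n}w(u)^{1+d/2}\psi_u . \tag{3}
$$

For $t\in S$ let $\hat x_t$ be any measurably chosen maximizer over $\mathbf R^d$ of

$$
\hat f_t(x)=\frac1{nh(t)^d}\sum_{i=1}^nK_t\Big(\frac{x-X_i}{h(t)}\Big).
$$

**Condition 1** *With constants independent of $t\in S$ and $n$:*

1. *$\int K_t=1$, $|D^\alpha K_t(z)|\le C(1+\|z\|)^{-d-2}$ for $|\alpha|\le2$, and $D^2K_t$ is Hölder continuous with a fixed exponent and constant;*
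2. *$\int\|z\|^u\|DK_t(z)\|\,dz\le Cw(u)^u$ for $u=t$ and $u=s_n$;*
3. *$\int z^\alpha DK_t(z)\,dz=0$ for $|\alpha|<s_n$, $|\alpha|\ne1$. If $a=0$, this is required only for $|\alpha|<t$, $|\alpha|\ne1$.*

Such kernels are constructed in Section 3.3. With the threshold $\eta(t)=C_\eta v(t)$, let

$$
\hat s=\max\big\{t\in S:\ \|\hat x_t-\hat x_{t'}\|_{max}\le\eta(t')\text{ for all }t'\in S,\ t'\le t\big\},
\qquad x_n^*=\hat x_{\hat s}.
$$

**Theorem 2** *If Condition 1 holds and the constant $C_\eta$ is large enough, then*

$$
\limsup_{n\to\infty}\ \sup_{s\in[s_*,s_n]}\mathcal R_{n,s}(x_n^*,\Psi_s)<\infty .
$$

**Remark 2.** For $a=0$ and $w\equiv1$ this covers Klemelä's estimator, with his grids, bandwidths and thresholds, and with his kernel condition imposed for $s\le\kappa$.

Imposed for all $s\ge s_*$, as in his Theorem 2, that condition cannot be met. It would make the functions $D_1K_s$ vanish outside the unit ball and stay bounded in $L_2$. A weak limit point $J$ as $s\to\infty$ would satisfy $\int z_1J=-1$. But $z_1^2J$ would be orthogonal to all polynomials, forcing $J=0$. So the printed Theorem 2 holds only vacuously, and the weight $w$ is what allows a growing range.

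## 3 Proofs of the results

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and do not depend on $n$, $f$ or the smoothness indices $s,t,u$. By (3), $v$ is nonincreasing and

$$
n^{-1/2}\le v(s)\le C\Psi_s,\qquad \max_{t\in S}h(t)\to0,\qquad nh(t)^{d+4}\ge n^c. \tag{4}
$$

The last bound holds because $h(t)\ge n^{-1/(2s_*+d)}/w(s_n)$ and $s_*>2$.

### 3.1 Preliminary Lemmas

Bernstein's inequality states that the mean $\bar Y$ of $n$ i.i.d. centered variables, bounded by $M$ in absolute value and with variance at most $\sigma^2$, satisfies

$$
P(|\bar Y|>\tau)\le2\exp\{-n\tau^2/(2\sigma^2+2M\tau/3)\},\qquad \tau\ge0,
$$

see Boucheron, Lugosi and Massart (2013, Chapter 2).

Fix $t\in S$, and write $h=h(t)$ and $Z=\hat f_t-E_f\hat f_t$. For $|\alpha|\le2$, $D^\alpha Z(x)$ is such a mean, with $M\le Ch^{-d-|\alpha|}$ and $\sigma^2\le Ch^{-d-2|\alpha|}$. Hence

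$$
P_f\Big(|D^\alpha Z(x)|>y\,(nh^{d+2|\alpha|})^{-1/2}\Big)\le2e^{-cy^2},\qquad 0\le y\le(nh^d)^{1/2}. \tag{5}
$$

**Lemma 3** *Let $f$ satisfy Assumption 1. Then $\hat x_t$ exists and $\|\hat x_t-x_f\|\le\gamma^*+1$ almost surely. With probability at least $1-\exp(-n^c)$,*

$$
\|\hat x_t-x_f\|\le C\|D\hat f_t(x_f)\| .
$$

*Proof.* Let $V$ be the closed ball of radius $\gamma^*+1$ about $x_f$. Points outside $V$ are at distance at least 1 from the data. By Condition 1.1, both the supremum and the integral of $|\hat f_t|$ outside $V$ are at most $Ch^2$. Since $\int\hat f_t=1$, we get $\max_V\hat f_t\ge c$. This proves the first claim.

The density vanishes outside $U$, has a bounded Hessian inside, and has $Df(x_f)=0$. It is therefore $C$-Lipschitz on $\mathbf R^d$. Also $f(x_f)\ge1/\mathrm{vol}(U)\ge c$, so the interior of $U$ contains a closed ball of fixed radius $2\delta_0$ about $x_f$. Let $B$ be the concentric ball of radius $\delta_0$.

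In the interior of $U$ the eigenvalues of $D^2f$ are continuous and have modulus at least $\lambda=1/(dC^*)$. They are nonpositive at $x_f$, so they are at most $-\lambda$ throughout. Consequently

$$
f\le f(x_f)-\lambda\delta_0^2/2\quad\text{outside }B. \tag{6}
$$

Next we bound the bias. The Lipschitz property gives $|E_f\hat f_t-f|\le Ch$. For $x\in B$ and almost all $y\in\mathbf R^d$,

$$
\|Df(x+y)-Df(x)-D^2f(x)y\|\le\|y\|\,\omega(\|y\|),
$$

where $\omega$ is bounded, nondecreasing and independent of $f$, with $\omega(0+)=0$. This follows from Assumption 1.4 when $\|y\|\le\delta_0$, and from the bounds on $Df$ and $D^2f$ otherwise. Insert this expansion into

$$
E_fD_iD_j\hat f_t(x)=h^{-1}\int D_iK_t(z)\,D_jf(x-hz)\,dz .
$$

Since $\int D_iK_t=0$ and $\int z_lD_iK_t=-\mathbf 1\{l=i\}$, dominated convergence gives

$$
\sup_B|E_fD_iD_j\hat f_t-D_iD_jf|\le C\int\frac{\|z\|\,\omega(h\|z\|)}{(1+\|z\|)^{d+2}}\,dz\longrightarrow0 .
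$$

For the random part, fix a small $\epsilon>0$. On $V$, the functions $D^\alpha Z$, $|\alpha|\le2$, are Hölder continuous with constant $Ch^{-d-3}\le Cn$. So $\sup_V|D^\alpha Z|$ is within $\epsilon$ of the maximum over a deterministic net of at most $n^C$ points. Apply (5) at these points with $y=\epsilon(nh^{d+4})^{1/2}$. By (4) and a union bound, all these suprema are at most $2\epsilon$ with probability at least $1-\exp(-n^c)$.

On this event, if $\epsilon$ is small enough, $|\hat f_t-f|<\lambda\delta_0^2/4$ on $V$ and the eigenvalues of $D^2\hat f_t$ are at most $-\lambda/2$ on $B$. By (6), $\hat x_t\in B$. As $D\hat f_t(\hat x_t)=0$,

$$
\frac\lambda2\|\hat x_t-x_f\|^2\le\big(D\hat f_t(x_f)-D\hat f_t(\hat x_t)\big)^T(\hat x_t-x_f)\le\|D\hat f_t(x_f)\|\,\|\hat x_t-x_f\|. \qquad\square
$$

**Lemma 4** *There is a constant $C_1$ such that for $t\in S$, $t\le s\le s_n$, $f\in\mathcal F_s$ and $0\le y\le\log n$,*

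$$
P_f\Big(\|\hat x_t-x_f\|>C_1v(t)\big(1+y\sqrt{\tilde n(t)/n}\,\big)\Big)\le Ce^{-y^2}.
$$

*Proof.* Let $Q$ be the Taylor polynomial in the definition of $\rho_s(f)$. It has no linear term, and

$$
|f(x_f+x)-Q(x)|\le C\big(\|x\|^t+\|x\|^{s_n}\big). \tag{7}
$$

If $a=0$, delete from $Q$ the terms of degree at least $t$. This preserves (7): the polynomial has degree below $\kappa$ and is bounded by $f^*+L^*$ on the unit ball, so its coefficients are bounded.

We have $E_fD\hat f_t(x_f)=h^{-1}\int DK_t(z)f(x_f-hz)\,dz$, and $Q$ contributes nothing by Condition 1.3. Condition 1.2 now gives

$$
\|E_fD\hat f_t(x_f)\|\le Ch^{-1}\sum_{u\in\{t,s_n\}}(hw(u))^u\le Cv(t),
$$

because $h^{d/2}(hw(u))^u\le(hw(u))^{u+d/2}\le\tilde n(t)^{-1/2}$ by (3). By (5), outside an event of probability $2de^{-y^2}$,

$$
\|DZ(x_f)\|\le Cy(nh^{d+2})^{-1/2}=Cy\,v(t)\sqrt{\tilde n(t)/n}.
$$

Apply Lemma 3 and note that $\exp(-n^c)\le e^{-y^2}$. $\square$

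### 3.2 Proof of Theorem 2

Take $C_\eta\ge2C_1(1+\sqrt{p+1})$ and let $f\in\mathcal F_s$. Let $s^-$ be the largest point of $S\setminus\{s_n\}$ not exceeding $s$, and put

$$
\Omega=\big\{\|\hat x_t-x_f\|_{max}\le\eta(t)/2\text{ for all }t\in S,\ t\le s^-\big\}.
$$

Lemma 4 with $y^2=(p+1)\log n$ and a union bound give $P_f(\Omega^c)\le Cn^{-p}$. The error is bounded by Lemma 3, so by (4) the event $\Omega^c$ contributes $O(n^{-p/2})$ to the normalized risk.

On $\Omega$ the point $s^-$ passes all its comparisons, since $\eta$ is nonincreasing. Thus $\hat s\ge s^-$ and

$$
\|x_n^*-x_f\|_{max}\le\|\hat x_{\hat s}-\hat x_{s^-}\|_{max}+\|\hat x_{s^-}-x_f\|_{max}\le\tfrac32\eta(s^-).
$$

Suppose $s<s_n$. The function $r$ is 1-Lipschitz and $s-s^-\le1/\log n$, so $\psi_{s^-}\le e\,\psi_s$. By (3), $v(s^-)\le e\,v(s)\le C\Psi_s$, which settles this case.

Suppose $s=s_n$. On $\Omega$, either $\hat s=s_n$, or $\hat s=s^-$ and $s_n$ fails its comparison with some $t\le s^-$. In the second case

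$$
\|\hat x_{s_n}-x_f\|_{max}>\eta(t)/2\ge\eta(s^-)/2\ge\|x_n^*-x_f\|_{max}.
$$

In both cases $\|x_n^*-x_f\|_{max}\le\|\hat x_{s_n}-x_f\|$. It remains to bound the $p$th moment of $\xi=\|\hat x_{s_n}-x_f\|/v(s_n)$. We have $\xi\le C\sqrt n$, and Lemma 4 gives $P_f(\xi>C_1(1+y))\le Ce^{-y^2}$ for $0\le y\le\log n$. Integrating the tail,

$$
E_f\xi^p\le C+Cn^{p/2}e^{-(\log n)^2}\le C. \qquad\square
$$

### 3.3 Proof of Theorem 1

**Kernels.** Part 1 of Definition 1 follows from Theorem 2 once we exhibit kernels for $w(u)=2\sqrt d\,u$. Let

$$
\phi(z)=\prod_{i=1}^d\frac{\sin z_i}{z_i},\qquad \Phi_u(z)=\phi(z/k)^k,\qquad k=\lceil u\rceil+1\le2u .
$$

Then $\Phi_u$ is the characteristic function of the mean of $k$ independent uniform vectors on $[-1,1]^d$. Hence $\Phi_u$ and all its partial derivatives are bounded by 1. Since $|\phi(z)|\le\min(1,\sqrt d/\|z\|)$ and $|D_i\phi|\le1$, we also have

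$$
|\Phi_u(z)|,\ |D_i\Phi_u(z)|\le|\phi(z/k)|^{k-1}\le\big(w(u)/\|z\|\big)^u .
$$

Fix a real Schwartz function $K$ whose Fourier transform equals 1 on $[-3,3]^d$, and set

$$
K_t=K\,\Phi_t\,\Phi_{s_n}.
$$

Leibniz's rule gives the bounds in Conditions 1.1 and 1.2. The Fourier transform of $K_t$ is that of $K$ convolved with a probability measure on $[-2,2]^d$, so it equals 1 near the origin. Hence $\int K_t=1$ and all other moments of $K_t$ vanish. Integration by parts gives Condition 1.3.

**Difficult subproblem.** All the lower bounds come from the next lemma. Write $e_s(x_n)=\sup_{f\in\mathcal F_s}E_f\|x_n-x_f\|$.

**Lemma 5** *Under Assumption 2 there are $\epsilon_0,c,C_2>0$ such that for all large $n$, all $s,u\in[s_*,s_n]$, $N\in\{n,\,n/\log n\}$, $0<\epsilon\le\epsilon_0$, and every estimator $x_n$,*

$$
\max\big\{e_s(x_n),\ \exp(C_2\epsilon^2n/N)\,e_u(x_n)\big\}\ge c\,\epsilon\,s^{1+d/2}N^{-r(s)} .
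$$

*Proof.* Constants in this proof do not depend on $\epsilon$. Put

$$
b=\frac3s\,N^{-1/(2s+d)}\le\frac32,\qquad \theta=(Nb^{d+2})^{-1/2}=(s/3)^{1+d/2}N^{-r(s)} .
$$

Uniformly in $s$ we have $s\theta\to0$ and

$$
\theta b^{-1-\beta}=(s/3)^{2+\beta+d/2}N^{-(s-2-\beta)/(2s+d)}\le C. \tag{8}
$$

For $s\le4$, (8) holds because $s\ge2+\beta$. For $s>4$ the power of $N$ is at most $N^{-1/(8+d)}$, which outweighs any power of $s_n$.

Fix a real odd Schwartz function $G$ with $\|DG(0)\|=1$ whose Fourier transform is supported in the unit ball. Define

$$
f_1=f_0(1+g),\qquad g(x)=\epsilon\theta b\,G(x/b).
$$

For small $\epsilon_0$ we have $|g|\le C\epsilon<1$. Since $f_0$ is even and $g$ is odd, $f_1$ is a density with the same support as $f_0$, and

$$
\int\frac{f_1^2}{f_0}=1+\int f_0g^2\le1+C\epsilon^2\theta^2b^{d+2}\le1+\frac{C_2\epsilon^2}N. \tag{9}
$$

We check that $f_1\in\mathcal F_s$. Let $q(x)=c_0(R^2-\|x\|^2)$, $T=qg$ and $F=q+T$, so that $f_1=F_+$. We have $T(x)=\epsilon\theta b\,H(x/b)$ with $H(z)=c_0(R^2-b^2\|z\|^2)G(z)$. The Fourier transform of $H$ is supported in the unit ball and has bounded $L_1$ norm. By Fourier inversion, every derivative $\partial^jT$ of order $j\ge0$ along unit vectors satisfies

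$$
|\partial^jT|\le C\epsilon\theta b^{1-j},\quad\text{with $C$ independent of $j$.} \tag{10}
$$

By (8) and (10), $T$, $DT$ and $D^2T$ are bounded by $C\epsilon$. The modulus of continuity of $D^2T$ is at most

$$
C\epsilon b^\beta\min(1,\delta/b)\le C\epsilon\min(\delta,1)^\beta .
$$

For small $\epsilon_0$, the eigenvalues of $D^2F$ therefore lie in $[-3c_0,-c_0]$ on all of $\mathbf R^d$, and Assumption 2 shows that $f_1$ satisfies Assumption 1. Its mode $x_1$ is the zero of $DF$. Since $\|DF(0)\|=c_0R^2\epsilon\theta$,

$$
R^2\epsilon\theta/3\le\|x_1\|\le R^2\epsilon\theta. \tag{11}
$$

Near $x_1$ we have $f_1=F$. Put $k=\lceil s\rceil\ge3$ and expand $F(x_1+x)$ to degree $k-1$. The quadratic $q$ leaves no remainder. By (10) with $j=k-1$ and $j=k$, the remainder of $T$ is at most

$$
\frac{C\epsilon\theta b}{(k-1)!}\min_{j\in\{k-1,k\}}\Big(\frac{\|x\|}b\Big)^j
\le\frac{C\epsilon\theta b^{1-s}}{(k-1)!}\|x\|^s
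=C\epsilon\frac{(s/3)^{s+d/2}}{(k-1)!}\|x\|^s\le C\epsilon\|x\|^s .
$$

The last step uses $k!\ge(k/e)^k$, which bounds the fraction by $k^{1+d/2}(e/3)^k$.

The difference $f_1(y)-F(y)$ vanishes for $\|y\|\le R$. For $\|y\|>R$,

$$
|f_1(y)-F(y)|=(1+g(y))|q(y)|\le(1+C\epsilon)\rho_s(f_0)\|y\|^s\le(1+C\epsilon)\rho_s(f_0)\|y-x_1\|^s,
$$

since $(1-\|x_1\|/R)^{-s}\le1+C\epsilon$ by (11) and $s\theta\to0$. Altogether $\rho_s(f_1)\le\rho_s(f_0)+C\epsilon\le L^*$ for small $\epsilon_0$. Thus $f_1\in\mathcal F_s$, while $f_0\in\mathcal F_u$ has mode 0.

Let $A=\{\|x_n\|\ge\|x_1\|/2\}$. If $P_{f_1}(A)\le1/2$, then $e_s(x_n)\ge\|x_1\|/4$. Otherwise, the Cauchy–Schwarz inequality and (9) give

$$
\frac14\le P_{f_1}(A)^2\le P_{f_0}(A)\Big(\int\frac{f_1^2}{f_0}\Big)^n\le P_{f_0}(A)\exp(C_2\epsilon^2n/N),
$$

so that $\exp(C_2\epsilon^2n/N)\,e_u(x_n)\ge\|x_1\|/8$. The lemma follows from (11). $\square$

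**Final step.** Lemma 5 with $u=s$, $N=n$ and $\epsilon=\epsilon_0$ gives the minimax bound

$$
\inf_{x_n}e_s(x_n)\ge c\,s^{1+d/2}n^{-r(s)},\qquad s\in[s_*,s_n]. \tag{12}
$$

At $s=s_n$ this proves (1), by Jensen's inequality.

Now let $x_n$ attain a rate $\Lambda_s$, so that $e_s(x_n)\le C\Lambda_s$ for all $s$. Suppose that $\Lambda_{s'}/\Psi_{s'}\to0$. By (12), $s'$ is not the endpoint, so it is a fixed number below $s_n$. From (2) and (12),

$$
e_{s'}(x_n)=o(\psi_{s'}),\qquad \Lambda_{s'}/\Psi_{s'}\ge c'(\log n)^{-1/2},
$$

where $c'>0$ may depend on $s'$. Also $\psi_{s'}\ge n^{2\tau}\Psi_{s_n}$ for some $\tau>0$.

Apply Lemma 5 with $s=s'$, $u=s_n$, $N=n/\log n$, and a fixed $\epsilon\le\epsilon_0$ such that $C_2\epsilon^2\le\tau$. The first term of the maximum is $o(\psi_{s'})$, so the second must satisfy the bound. Hence $\Lambda_{s_n}\ge c''n^{-\tau}\psi_{s'}\ge c''n^\tau\Psi_{s_n}$ for some $c''>0$, and

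$$
\frac{\Lambda_{s'}}{\Psi_{s'}}\cdot\frac{\Lambda_{s_n}}{\Psi_{s_n}}\ge\frac{c'c''\,n^\tau}{\sqrt{\log n}}\longrightarrow\infty .
$$

This is part 2 of Definition 1, with $s''=s_n$. $\square$
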